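\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title[Comparison of decision problems]{Comparison of decision problems \\ for the $\alpha$-Brownian bridge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An $\alpha$-Brownian bridge is observed until a time $0<T<1$ in order to test $\alpha=\alpha_0$ against $\alpha=\alpha_1$, where $\alpha_0,\alpha_1\ge0$ and $\alpha_0+\alpha_1\ge1$. We determine when one such problem admits a more powerful test than another at every level. For problems in which $\alpha_1-\alpha_0$ has the same sign, the answer depends on two numbers only: the deterministic bound on the likelihood ratio and the suitably scaled leading Karhunen-Lo\`eve eigenvalue. Whenever neither problem dominates the other, the two power curves cross exactly once. We deduce sharp bounds for the power at one level in terms of the power at another. The proofs use an identity for the derivatives of the moments of the likelihood ratio, together with the unimodality of self-decomposable laws.
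\end{abstract}

\maketitle

\section{Introduction}\label{S:Intro}

For $\alpha\ge0$ and a standard Brownian motion $W$, the $\alpha$-Brownian bridge is the strong solution of
\[
dX_t=dW_t-\frac{\alpha X_t}{1-t}\,dt,\qquad X_0=0,\quad 0\le t<1 .
\]
The values $\alpha=0$ and $\alpha=1$ give Brownian motion and the Brownian bridge. G\"orgens~\cite{Gor} studied the test of
\[
H_0:\alpha=\alpha_0\qquad\text{vs.}\qquad H_1:\alpha=\alpha_1
\]
from the path $(X_t)_{t\le T}$. We work in his range of parameters: a \emph{problem} is a triple $\cE=(\alpha_0,\alpha_1,T)$ with
\begin{equation}\label{E:Range}
\alpha_0,\alpha_1\ge0,\qquad \alpha_0\ne\alpha_1,\qquad \alpha_0+\alpha_1\ge1,\qquad 0<T<1 .
\end{equation}
We call $\cE$ \emph{upward} if $\alpha_0<\alpha_1$ and \emph{downward} otherwise. The case $\alpha_0+\alpha_1<1$ is not treated here.

Let $\Prob_0$ and $\Prob_1$ be the laws of the observed path under $H_0$ and $H_1$, and put $\tau=-\ln(1-T)$. By~\cite[Proposition~1]{Gor}, the likelihood ratio $\phi=d\Prob_1/d\Prob_0$ is
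\[
\phi=\exp\big((\alpha_1-\alpha_0)(\tau-\psi)/2\big),\qquad
\psi=\frac{X_T^2}{1-T}+(\alpha_0+\alpha_1-1)\int_0^T\frac{X_t^2\,dt}{(1-t)^2}.
\]
Thus $\psi$ is the squared $L_2$-norm of $X$ with respect to a positive measure. The Karhunen-Lo\`eve expansion of $X$ under this measure, obtained in~\cite{Gor}, gives
\begin{equation}\label{E:KL}
\psi=\sum_k\lambda_k\mathcal N_k^2,\qquad \lambda_1\ge\lambda_2\ge\dots,\qquad\sum_k\lambda_k<\infty,
\end{equation}
where the $\lambda_k$ are the positive eigenvalues of the covariance operator and the $\mathcal N_k$ are independent standard normal variables under $\Prob_0$.

Each problem has a \emph{power curve} $B$: for $0<q<1$, $B(q)$ is the power of the Neyman--Pearson test of level $q$. We ask how the curves of different problems lie relative to each other. When does a longer observation make up for closer hypotheses, whatever the level? If the ranking of two problems depends on the level, how often can it change? By Blackwell's theorem~\cite{Bla}, the inequality $B\ge B'$ holds on $(0,1)$ exactly when the path observed in $\cE'$ can be simulated from the path observed in $\cE$ without knowing which hypothesis is true.

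The answer involves the two numbers
\begin{equation}\label{E:DL}
D=|\alpha_1-\alpha_0|\,\tau,\qquad L=\big|\ln\big(1+(\alpha_1-\alpha_0)\lambda_1\big)\big| .
\end{equation}
For an upward problem, $e^{D/2}$ is the essential supremum of $\phi$. To compute $L$, set
\begin{equation}\label{E:ab}
a=\tau\big(\min(\alpha_0,\alpha_1)-\tfrac12\big),\qquad b=\tau\big(\max(\alpha_0,\alpha_1)-\tfrac12\big).
\end{equation}
We will see in Section~\ref{S:Prel} that $L=D$ if $\alpha_0+\alpha_1=1$, and that otherwise
\begin{equation}\label{E:L}
L=\ln\frac{b^2-w_1}{a^2-w_1},
\end{equation}
where $w_1$ is the only root of $w+ab+(a+b)\sqrt w\coth\sqrt w$ in $(-\pi^2,\infty)$.

\begin{theorem}\label{T:Main}
Let $\cE$ and $\cE'$ satisfy~\eqref{E:Range}, and mark the quantities belonging to $\cE'$ with a prime.
\begin{enumerate}
\item Let both problems be upward or both downward, with $D\ge D'$ and $L\ge L'$. If $(D,L)=(D',L')$ then $B=B'$. Otherwise $B>B'$ on $(0,1)$.
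\item Let both problems be upward, with $D>D'$ and $L<L'$. Then there is a $q_0\in(0,1)$ such that
\begin{equation}\label{E:Cross}
B>B'\ \text{ on }(0,q_0),\qquad B<B'\ \text{ on }(q_0,1).
\end{equation}
If both are downward, with $D>D'$ and $L<L'$, then~\eqref{E:Cross} holds with the inequalities reversed.
\item If $\cE$ is downward and $\cE'$ is upward, then~\eqref{E:Cross} holds for some $q_0\in(0,1)$.
\end{enumerate}
\end{theorem}

Up to exchanging $\cE$ and $\cE'$, these cases are exhaustive. So the condition in~(i) is necessary and sufficient for $B\ge B'$, and a power curve is determined by its values at any two levels. One consequence is that stronger mean reversion makes a given difference of parameters harder to detect.

\begin{cor}\label{C:Shift}
Within the range~\eqref{E:Range}, for fixed $T$, $\alpha_1-\alpha_0$ and $q$, the power $B(q)$ is strictly decreasing in $\alpha_0+\alpha_1$.
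\end{cor}

The next result describes what the power at a single level says about the rest of the curve. We write $\Phi$ for the standard normal distribution function.

\begin{theorem}\label{T:Bounds}
Let $\cE$ be an upward problem satisfying~\eqref{E:Range}, let $0<q_0<1$ and $p=B(q_0)$, and put
\[
\rho=\frac{\Phi^{-1}((1+p)/2)}{\Phi^{-1}((1+q_0)/2)},\qquad \gamma=\Phi^{-1}(p)-\Phi^{-1}(q_0).
\]
Then, for $0<q<q_0$,
\[
2\Phi\Big(\rho\,\Phi^{-1}\Big(\frac{1+q}2\Big)\Big)-1\ \le\ B(q)\ <\ \Phi\big(\Phi^{-1}(q)+\gamma\big),
\]
and both inequalities are reversed for $q_0<q<1$. Equality holds on the left if and only if $\alpha_0+\alpha_1=1$. The right-hand side is a limit of power curves of upward problems that have power $p$ at level $q_0$.
\end{theorem}

The two extremes are the test of Brownian motion against the Brownian bridge and the test for a normal mean. For instance, an upward problem with power $0.8$ at level $0.05$ has power between $0.20$ and $0.57$ at level $0.01$.

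\begin{remark}
A long observation need not give dominance. Let $\cE'=(0,1,24/25)$, so that $D'=L'=\ln25$, and let $\cE=(1,3,T)$. Then $D=2\tau$, while $L<\ln25$ for every $T$ by~\eqref{E:Lbound} below. For $T\le4/5$ the problem $\cE'$ has greater power at every level. For every $4/5<T<1$ the curves cross exactly once, although the hypotheses of $\cE$ become mutually singular at $T=1$.
\end{remark}

The singularity just mentioned is due to Barczy and Pap~\cite{BP}. Large deviations of $\ln\phi$ as $T\to1$ were studied in~\cite{ZZ}, and the exact law of $\phi$ was found in~\cite{Gor}. For Ornstein-Uhlenbeck processes, a weighted chi-square representation of the log-likelihood ratio has recently been used to obtain classification rates~\cite{MR}. We are not aware of earlier work that orders the problems~\eqref{E:Range} or counts the crossings of their power curves.

For centered Gaussian laws, the classical sufficient condition for dominance compares the variance ratios one by one; see Ali and Silvey~\cite[Section~6]{AS}, and~\cite{NO,BDDS} for later developments. It cannot give Corollary~\ref{C:Shift}, because there the product of the ratios is constant (see~\eqref{E:Sum}). The closest results on crossings concern distribution functions of weighted sums of gamma variables. Yu~\cite{Yu} proved the unique crossing conjecture of Diaconis and Perlman for shape parameters at least $1$, and disproved it for all smaller shapes, including the shape $1/2$ that occurs in~\eqref{E:KL}. His criterion for two summands involves the product and the maximum of the weights, much as ours involves $D$ and $L$. In our setting there are infinitely many summands whose densities are not log-concave, and the proof depends on the spacing of the particular eigenvalues $\lambda_k$.

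We borrow three general ideas. Differentiating the law of a gamma convolution in its weights is standard; see~\cite{SB,Yu}. Passing from a monotone ratio of partial derivatives to a single crossing, by moving along a level curve, is the Spence--Mirrlees argument; see~\cite{MS}. Finally, we use Wolfe's unimodality theorem~\cite{Wol} and the accompanying log-concavity to the left of the mode, which goes back to Yamazato~\cite{Yam}.

Section~\ref{S:Prel} collects facts about the likelihood ratio and treats the limiting cases. In Section~\ref{S:Der} we differentiate the power with respect to $D$ and $L$, and in Section~\ref{S:Comp} we deduce the results stated above. Section~\ref{S:OU} transfers them to Ornstein-Uhlenbeck processes. Three lemmas on the location of the eigenvalues are proved in Section~\ref{S:Details}.

\section{Preliminary results and limiting cases}\label{S:Prel}

\subsection{The moments of the likelihood ratio}\label{SS:Mom}

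Let $\cE$ be upward, and put
\[
V=(\alpha_1-\alpha_0)\psi/2,\qquad \kappa_k=\frac1{(\alpha_1-\alpha_0)\lambda_k}.
\]
Then $\phi=e^{D/2-V}$ and $e^L=1+1/\kappa_1$. By~\eqref{E:KL}, $V$ is under $\Prob_0$ a sum of independent gamma variables with shape $1/2$ and rates $\kappa_k$. Since $\phi$ is proportional to $e^{-V}$, the same holds under $\Prob_1$ with rates $\kappa_k+1$. The distribution function of $V$ is continuous and strictly increasing on $[0,\infty)$. If $y_q$ denotes its $q$-quantile under $\Prob_0$, then $B(q)=\Prob_1(V<y_q)$.

For the reversed problem $(\alpha_1,\alpha_0,T)$, the argument of the logarithm in~\eqref{E:DL} is therefore $1-1/(\kappa_1+1)=e^{-L}$. So reversal leaves $D$ and $L$ unchanged. The optimal rejection regions are replaced by their complements, so the reversed power curve $B^*$ satisfies
\begin{equation}\label{E:Rev}
B^*(1-B(q))=1-q .
\end{equation}
Until the proof of Theorem~\ref{T:Main}, all problems are upward.

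With $t=1-e^{-\tau r}$, the process $Y_r=X_t/\sqrt{\tau(1-t)}$, $0\le r\le1$, solves
\begin{equation}\label{E:OU}
dY_r=d\widetilde W_r-\theta Y_r\,dr,\qquad Y_0=0,
\end{equation}
for a Brownian motion $\widetilde W$, where $\theta=\tau(\alpha-1/2)$. Thus $\cE$ is the problem of testing $\theta=a$ against $\theta=b$. We have $D=b-a$, and we put $u=a+b$. Every pair $(D,u)$ with $D>0$ and $u\ge0$ comes from a problem, as one sees by taking $\tau$ large. In these terms
\[
V=\frac D2\Big(Y_1^2+u\int_0^1Y_r^2\,dr\Big).
\]

For $\operatorname{Re}s>-\kappa_1$ we have
\begin{equation}\label{E:Mprod}
M(s):=\E_0\phi^s=e^{sD/2}\prod_k(1+s/\kappa_k)^{-1/2},
\end{equation}
and $M(1)=1$ gives
\begin{equation}\label{E:Sum}
\sum_k\ln(1+1/\kappa_k)=D .
\end{equation}
To write $M$ in closed form, let $S(w)=\sinh\sqrt w/\sqrt w$ and
\[
m=(1-s)a+sb=a+sD,\qquad w=(1-s)a^2+sb^2=a^2+sDu,
\]
\[
F=\cosh\sqrt w+mS(w).
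\]
Under $H_0$ the law of $Y$ has density $\exp(\frac a2-\frac a2Y_1^2-\frac{a^2}2\int_0^1Y_r^2dr)$ with respect to Wiener measure. The classical formula
\[
\E\exp\Big(-\frac m2W_1^2-\frac w2\int_0^1W_r^2\,dr\Big)=\big(\cosh\sqrt w+mS(w)\big)^{-1/2},\qquad m,w\ge0,
\]
(see~\cite[Chapter~XI]{RY}) then gives, for large real $s$,
\begin{equation}\label{E:M}
M(s)=e^{m/2}F^{-1/2},\qquad F=e^a\prod_k(1+s/\kappa_k).
\end{equation}
By analytic continuation the first identity holds for $\operatorname{Re}s>-\kappa_1$ and the second for all complex $s$.

Note also that $B(q)$ is the integral over $(0,q)$ of the decreasing rearrangement of $\phi$ under $\Prob_0$. Hence, by Scheff\'e's lemma, power curves converge whenever the likelihood ratios converge in $\Prob_0$-distribution to a variable with mean one.

\subsection{The case $\alpha_0+\alpha_1=1$}

Here $u=0$ and there is only one eigenvalue, so $L=D$ by~\eqref{E:Sum}. The test rejects for small $|X_T|$, and the variance of $X_T$ under $H_1$ is $e^{-D}$ times its variance under $H_0$. Therefore
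\begin{equation}\label{E:Rank1}
B(q)=2\Phi\Big(e^{D/2}\,\Phi^{-1}\Big(\frac{1+q}2\Big)\Big)-1 .
\end{equation}

\subsection{The eigenvalues for $\alpha_0+\alpha_1>1$}\label{SS:Eig}

We put the eigenvalue equation of~\cite{Gor} into a form suited to our purpose. Define
\[
h(w)=\sum_{n=1}^\infty\frac2{w+\pi^2n^2},\qquad g(w)=\sqrt w\coth\sqrt w=1+wh(w).
\]
Direct differentiation shows that
\begin{equation}\label{E:gh}
2S'/S=h,\qquad 2g'=1-gh .
\end{equation}
Let $I_1=(-\pi^2,\infty)$ and $I_k=(-\pi^2k^2,-\pi^2(k-1)^2)$ for $k\ge2$. On each $I_k$ we have $h'<0$ and $g'=\sum_n2\pi^2n^2(w+\pi^2n^2)^{-2}>0$.

For $u>0$ we may use $w$ as the variable instead of $s$. Then $m=(w+ab)/u$ and $F=S\cdot(m+g)$. The function $m+g$ increases from $-\infty$ to $\infty$ on each $I_k$, and $F\neq0$ at the zeros of $S$. By~\eqref{E:M} the zeros of $F$ are real. So they are simple and are given by
\[
w_k=a^2-Du\,\kappa_k\in I_k,\qquad k\ge1 .
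\]
Since $Du=b^2-a^2$, this proves~\eqref{E:L}. If $a>0$, then $m+g>0$ at $w=0$, so that $w_1<0$ and
\begin{equation}\label{E:Lbound}
L<2\ln\frac ba=2\ln\frac{u+D}{u-D}.
\end{equation}
We will use the abbreviations
\[
h_1=h(w_1)>0,\qquad c_k=w_1-w_k\quad(k\ge2).
\]

\subsection{Extreme levels and the normal limit}

As $q\to0$ we have $y_q\to0$. As $y\to\infty$ we have $\ln\Prob_0(V>y)\sim-\kappa_1y$: the first summand of $V$ gives the lower bound, and the finiteness of $\E_0e^{tV}$ for $t<\kappa_1$ gives the upper bound. In the same way $\ln\Prob_1(V>y)\sim-(\kappa_1+1)y$. Hence, for all $u\geq 0$,
\begin{equation}\label{E:Ends}
\lim_{q\to0}\frac{B(q)}q=e^{D/2},\qquad \lim_{q\to1}\frac{\ln(1-B(q))}{\ln(1-q)}=e^L .
\end{equation}

If $c$ is the critical value of $\phi$ at level $q$, then $q\le c^{-1/2}M(1/2)$ and $1-B(q)=\E_0[\phi;\phi\le c]\le c^{1/2}M(1/2)$. Thus
\begin{equation}\label{E:Hell}
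q\,(1-B(q))\le M(1/2)^2 .
\end{equation}

\begin{lemma}\label{L:Gauss}
Put $\sigma=(\frac12\sum_k\kappa_k^{-2})^{1/2}$. If $L\to0$ and $\sigma\to\sigma_*\in[0,\infty]$ along a sequence of problems, then $B(q)\to\Phi(\Phi^{-1}(q)+\sigma_*)$ for every $q$.
\end{lemma}

\begin{proof}
We have $\kappa_1\to\infty$. By~\eqref{E:Mprod} and~\eqref{E:Sum}, for fixed real $s$,
\[
\ln M(s)=\frac12\sum_k\big(s\ln(1+1/\kappa_k)-\ln(1+s/\kappa_k)\big)
=\sigma^2\Big(\frac{s(s-1)}2+O(1/\kappa_1)\Big).
\]
If $\sigma_*<\infty$, then $\ln\phi$ converges in distribution to $N(-\sigma_*^2/2,\sigma_*^2)$. This is the null law of the log-likelihood ratio for $N(0,1)$ against $N(\sigma_*,1)$, and the claim follows. If $\sigma_*=\infty$, then $M(1/2)\to0$ and we apply~\eqref{E:Hell}.
\end{proof}

\section{The derivatives of the power}\label{S:Der}

\subsection{An identity for the moments}

Let $\partial$ be a directional derivative with respect to $(a,b)$, with $s$ held fixed, and put $J=a\,\partial b-b\,\partial a$.

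\begin{prop}\label{P:Id}
For $u>0$,
\begin{equation}\label{E:Id}
\partial\ln M(s)=\frac{s(s-1)D}2\cdot\frac{\partial D+Jh(w)}{m+g(w)},\qquad
\partial L=\frac{\partial D+Jh_1}{1+ug'(w_1)} .
\end{equation}
\end{prop}

\begin{proof}
We differentiate $2\ln M=m-\ln S-\ln(m+g)$ and use~\eqref{E:gh} and $g-1=wh$. This gives
\begin{align*}
2(m+g)\,\partial\ln M&=(m+g-1)\,\partial m-\tfrac12\big(h(m+g)+1-gh\big)\,\partial w\\
&=\big(m\,\partial m-\tfrac12\partial w\big)+h\cdot\big(w\,\partial m-\tfrac12m\,\partial w\big).
\end{align*}
Since $m^2-w=s(s-1)D^2$, the first bracket is $s(s-1)D\,\partial D$. Since $w-ma=sbD$ and $w-mb=(s-1)aD$, the second bracket is
\[
(1-s)(w-ma)\,\partial a+s(w-mb)\,\partial b=s(s-1)DJ .
\]
This proves the first formula.

Both sides extend meromorphically in $s$, the left one as $\partial m/2-\partial F/(2F)$. The zero $s=-\kappa_1$ of $F$ is simple, so it depends smoothly on $(a,b)$, and the residue of the left side there is $-\partial\kappa_1/2$. The residue of the right side is
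\[
\frac{\kappa_1(\kappa_1+1)}2\cdot\frac{\partial D+Jh_1}{1+ug'(w_1)} .
\]
As $\partial L=-\partial\kappa_1/(\kappa_1(\kappa_1+1))$, the second formula follows.
\end{proof}

\begin{prop}\label{P:Coord}
For fixed $D$, the number $L$ is strictly decreasing in $u$. The map $(D,u)\mapsto(D,L)$ is a homeomorphism from $(0,\infty)\times[0,\infty)$ onto
\[
\cW=\{(D,L):0<L\le D\}
\]
and a diffeomorphism between the interiors. The power $B(q)=B_{D,L}(q)$ is a continuous function of $(D,L)\in\cW$.
\end{prop}

\begin{proof}
For the derivative in $u$ at fixed $D$ we have $J=-D/2$, so this derivative of $L$ is negative for $u>0$ by~\eqref{E:Id}. The entire function $s\mapsto F$ depends continuously on $(D,u)$, also at $u=0$. By Hurwitz's theorem, so does its zero $-\kappa_1$ nearest to the origin. Moreover $L=D$ at $u=0$, and $L\to0$ as $u\to\infty$ by~\eqref{E:Lbound}. This proves the statements about the map. Finally, by~\eqref{E:M} the Laplace transform of $V$ is continuous in $(D,u)$, and hence so are the law of $\phi$ and the power.
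\end{proof}

\subsection{A monotone ratio}

Fix a problem with $u>0$ and use the variable
\[
z=w-w_1=Du\,(s+\kappa_1).
\]
For $\operatorname{Re}z>0$ define
\[
\hat f_1(z)=F^{-1/2}\,\frac{h(w)}{m+g(w)},\qquad
\hat f_2(z)=F^{-1/2}\,\frac{h_1-h(w)}{m+g(w)} .
\]
Both functions are positive for $z>0$. On a vertical line in the half-plane, $|h|\le h_1$ and $h\to0$ at infinity. So $m+g=w(1/u+h)+1+ab/u$, which has no zero there, is bounded away from $0$. The product in~\eqref{E:M} has infinitely many factors, so $F^{-1/2}$ decays faster than any power of $|z|$ on such a line. The same is then true of $\hat f_1$ and $\hat f_2$.

\begin{prop}\label{P:Ratio}
The functions $\hat f_1$ and $\hat f_2$ are the Laplace transforms of smooth positive functions $f_1$ and $f_2$ on $(0,\infty)$, and $f_1/f_2$ is strictly increasing.
\end{prop}

The proof needs two inequalities for sums of exponentials. They are Lemmas~\ref{L:Pos} and~\ref{L:Mon} in Section~\ref{S:Details}.

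\begin{proof}
\emph{Step 1: product formulas.} The function $h$ takes real values only on the real axis. It decreases from $\infty$ to $0$ on $I_1$, and from $\infty$ to $-\infty$ on each $I_k$ with $k\ge2$. So for $k\ge2$ there are unique numbers $\eta_k,\zeta_k>0$ with
\begin{equation}\label{E:Zeros}
w_1-\eta_k,\ w_1-\zeta_k\in I_k,\qquad h(w_1-\eta_k)=0,\qquad h(w_1-\zeta_k)=h_1 .
\end{equation}
As functions of $z$, all of $F$, $Sh$ and $S\cdot(h_1-h)$ are entire of order $1/2$ and have simple zeros. The zeros of $F$ are $0$ and the $-c_k$, those of $Sh$ are the $-\eta_k$, and those of $S\cdot(h_1-h)$ are $0$ and the $-\zeta_k$. Since $1/(m+g)=S/F$, Hadamard's theorem gives constants $C_1,C_2>0$ with
\[
z\hat f_1(z)=\frac{C_1}{\sqrt z}\prod_{k\ge2}\frac{1+z/\eta_k}{(1+z/c_k)^{3/2}},\qquad
\hat f_2(z)=\frac{C_2}{\sqrt z}\prod_{k\ge2}\frac{1+z/\zeta_k}{(1+z/c_k)^{3/2}} .
\]
The negative logarithmic derivatives of these two functions are the Laplace transforms of
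\begin{equation}\label{E:nu}
\begin{aligned}
\nu_1(x)&=\frac12+\sum_{k\ge2}\Big(\frac32e^{-c_kx}-e^{-\eta_kx}\Big),\\
\nu_2(x)&=\frac12+\sum_{k\ge2}\Big(\frac32e^{-c_kx}-e^{-\zeta_kx}\Big).
\end{aligned}
\end{equation}
By Lemmas~\ref{L:Pos} and~\ref{L:Mon}, $\nu_1$ and $\nu_2$ are positive and $\nu_2$ is non-increasing.

\emph{Step 2: positivity.} For every $\varepsilon>0$,
\begin{equation}\label{E:ID}
\frac{\hat f_2(z+\varepsilon)}{\hat f_2(\varepsilon)}
=\exp\Big(-\int_0^\infty(1-e^{-zx})\,\frac{e^{-\varepsilon x}\nu_2(x)}x\,dx\Big).
\end{equation}
This is the Laplace transform of an infinitely divisible law without drift whose L\'evy density is positive on $(0,\infty)$. The support of this law is $[0,\infty)$; see~\cite[Section~24]{Sat}. By the decay on vertical lines it has a density that is smooth on $\mathbb R$. We write the density as $e^{-\varepsilon t}f_2(t)/\hat f_2(\varepsilon)$. Then $f_2$ does not depend on $\varepsilon$ and has the transform $\hat f_2$. Comparing transforms, we get $tf_2(t)=\int_0^tf_2(t-x)\nu_2(x)\,dx$, and hence $f_2(t)>0$ for $t>0$.

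The same argument with $\nu_1$ shows that $z\hat f_1(z)$ is the transform of a smooth positive function. Let $f_1(t)$ be the integral of that function over $(0,t)$. Then $f_1$ has the transform $\hat f_1$, and $f_1$ is positive and strictly increasing.

\emph{Step 3: the shape of $f_2$.} Since $e^{-\varepsilon x}\nu_2(x)$ is non-increasing, the law in~\eqref{E:ID} is self-decomposable~\cite[Section~15]{Sat}. Wolfe's theorem~\cite{Wol} states that a self-decomposable law whose L\'evy measure is concentrated on the positive half-line is unimodal. So $e^{-\varepsilon t}f_2(t)$ is unimodal for every $\varepsilon>0$.

Put $v=f_2'/f_2$. If $t<t'$ and $v(t')>\varepsilon>0$, then unimodality gives $v(t)\ge\varepsilon$. Hence $v(t')>0$ implies $v(t)\ge v(t')$ for all $t<t'$. It follows that there is a $t_*\in[0,\infty]$ such that $f_2$ is log-concave on $(0,t_*)$ and non-increasing on $(t_*,\infty)$.

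\emph{Step 4: the ratio.} On $(t_*,\infty)$ the ratio $f_1/f_2$ is strictly increasing by Steps~2 and~3. For the remaining interval, note that for $z>0$
\[
\frac{\hat f_1(z)}{\hat f_2(z)}=\sum_{j\ge1}\Big(\frac{h(w_1+z)}{h_1}\Big)^j,
\]
and that $h(w_1+z)$ is the transform of the positive function $2\sum_ne^{-(w_1+\pi^2n^2)x}$. So the series is the transform of a positive, locally integrable function $U$, and
\[
\frac{f_1(t)}{f_2(t)}=\int_0^tU(x)\,\frac{f_2(t-x)}{f_2(t)}\,dx .
\]
By log-concavity the integrand is non-decreasing in $t\in(x,t_*)$. Since it is positive and the range of integration grows, the ratio is strictly increasing on $(0,t_*)$ as well.
\end{proof}

We write $\partial_D$ and $\partial_L$ for the partial derivatives in the coordinates $(D,L)$.

\begin{prop}\label{P:SM}
For each $q\in(0,1)$ the function $(D,L)\mapsto B_{D,L}(q)$ is continuously differentiable in the interior of $\cW$. There $\partial_DB(q)>0$ and $\partial_LB(q)>0$, and
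\[
R(q)=\partial_LB(q)/\partial_DB(q)
\]
is strictly increasing in $q$.
\end{prop}

\begin{proof}
Let $H(x)=\E_0(\phi-e^x)^+$. Then
\[
B(q)=\min_{x\in\mathbb R}\big(H(x)+qe^x\big).
\]
The unique minimizer is $x_q=D/2-y_q$, which depends continuously on the parameters. For $\operatorname{Re}s>1$, Fubini's theorem gives
\[
\int_{\mathbb R}H(x)e^{(s-1)x}\,dx=\frac{M(s)}{s(s-1)} .
\]
We invert this along $\operatorname{Re}s=2$ and differentiate with respect to the parameters. By~\eqref{E:Id} the factor $s(s-1)$ cancels, and
\begin{equation}\label{E:dH}
\partial H(x)=\frac D2\cdot\frac1{2\pi i}\int_{\operatorname{Re}s=2}e^{(1-s)x}M(s)\,\frac{\partial D+Jh(w)}{m+g(w)}\,ds .
\end{equation}
Differentiation under the integral is justified because the bounds stated before Proposition~\ref{P:Ratio} are locally uniform in the parameters on this line. For $M$ this follows from~\eqref{E:Mprod} and $\kappa_k\le(a^2+\pi^2k^2)/(Du)$. The same bounds show that $\partial H(x)$ is jointly continuous in $x$ and the parameters.

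An increment of $B(q)$ between two parameter values lies between the increments of $H$ at the two minimizers. Hence $B(q)$ is continuously differentiable, with $\partial B(q)=(\partial H)(x_q)$.

By the second formula in~\eqref{E:Id}, the derivative $\partial_L$ has $\partial D=0$ and $J=(1+ug'(w_1))/h_1$, whereas $\partial_D$ has $\partial D=1$ and $J=-1/h_1$. We insert these values and $M=e^{(a+sD)/2}F^{-1/2}$ into~\eqref{E:dH} and change to the variable $z$. The result is
\[
\partial_LB(q)=A(q)\,\big(1+ug'(w_1)\big)\,f_1\Big(\frac{y_q}{Du}\Big),\qquad
\partial_DB(q)=A(q)\,f_2\Big(\frac{y_q}{Du}\Big),
\]
where $A(q)=\exp(x_q+a/2-\kappa_1y_q)/(2uh_1)>0$. As $y_q$ is strictly increasing in $q$, Proposition~\ref{P:Ratio} completes the proof.
\end{proof}

\section{Comparison of power curves}\label{S:Comp}

\begin{prop}\label{P:Global}
Let $(D,L)$ and $(D',L')$ be distinct points of $\cW$, with power curves $B$ and $B'$.
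\begin{enumerate}
\item If $D\ge D'$ and $L\ge L'$, then $B>B'$ on $(0,1)$.
\item If $D>D'$ and $B(q_0)=B'(q_0)$ for some $q_0\in(0,1)$, then~\eqref{E:Cross} holds.
\end{enumerate}
\end{prop}

\begin{proof}
For~(i), move along the segments from $(D',L')$ to $(D,L')$ and from there to $(D,L)$. Apart from their endpoints they lie in the interior of $\cW$, so Propositions~\ref{P:Coord} and~\ref{P:SM} apply.

For~(ii), let $p=B(q_0)$. By~(i) we have $L<L'$, and
\[
B_{d,L}(q_0)<p<B_{d,L'}(q_0)\qquad\text{for }D'<d<D .
\]
So there is a unique $l(d)\in(L,L')$ with $B_{d,l(d)}(q_0)=p$. The points $(d,l(d))$ are interior, because $L'\le D'<d$. By continuity and~(i), they tend to $(D',L')$ as $d\downarrow D'$ and to $(D,L)$ as $d\uparrow D$. The implicit function theorem gives $l'(d)=-1/R(q_0)$, and therefore
\[
\frac{\mathrm d}{\mathrm dd}B_{d,l(d)}(q)=\partial_DB(q)\Big(1-\frac{R(q)}{R(q_0)}\Big),
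\]
with everything evaluated at $(d,l(d))$. By Proposition~\ref{P:SM} this is positive for $q<q_0$ and negative for $q>q_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:Bounds}]
Since $q_0<p<1$, the number $d_0=2\ln\rho$ is positive. By~\eqref{E:Rank1} the left-hand bound is $B_{d_0,d_0}(q)$, and $B_{d_0,d_0}(q_0)=p$. If $L=D$, then $D=d_0$ and equality holds. If $L<D$, then Proposition~\ref{P:Global}(i) forces $d_0<D$, and Proposition~\ref{P:Global}(ii) gives the strict inequalities.

We turn to the right-hand bound. Let $d>D$, so that $B_{d,L}(q_0)>p$. At the point $(d,l)$ we have $2\sigma^2\le(e^l-1)(e^d-1)$ by~\eqref{E:Sum}. Hence $B_{d,l}(q_0)\to q_0$ as $l\to0$, by Lemma~\ref{L:Gauss}. So there is an $l(d)\in(0,L)$ with $B_{d,l(d)}(q_0)=p$. Put $l(D)=L$. By Proposition~\ref{P:Global}(ii), $B_{d,l(d)}(q)$ is strictly increasing in $d\ge D$ if $q<q_0$, and strictly decreasing if $q>q_0$. It remains to show that its limit as $d\to\infty$ is $\Phi(\Phi^{-1}(q)+\gamma)$.

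Let $u$ be the parameter belonging to $(d,l(d))$. At $s=1/2$ we have $m=u/2\ge0$ and $w=(u^2+d^2)/4$, so $F\ge e^{\sqrt w}/2$. From~\eqref{E:Hell} and~\eqref{E:M},
\[
q_0(1-p)\le2\exp\Big(-\tfrac12\big(\sqrt{u^2+d^2}-u\big)\Big).
\]
Thus $\sqrt{u^2+d^2}-u$ stays bounded as $d\to\infty$, which forces $u/d\to\infty$. Now~\eqref{E:Lbound} gives $l(d)\to0$. By Lemma~\ref{L:Gauss}, every limit point $\sigma_*\in[0,\infty]$ of $\sigma$ satisfies $\Phi(\Phi^{-1}(q_0)+\sigma_*)=p$. Hence $\sigma\to\gamma$, and the same lemma yields the required limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:Main}]
Suppose first that both problems are upward. Then~(i) follows from Propositions~\ref{P:Coord} and~\ref{P:Global}(i). In case~(ii), the limits~\eqref{E:Ends} show that $B>B'$ near $0$ and $B<B'$ near $1$. So the curves meet, and Proposition~\ref{P:Global}(ii) applies.

By~\eqref{E:Rev}, reversing a problem transforms the graph of its power curve by $(q,p)\mapsto(1-p,1-q)$. This map keeps points above the graph above it, and reverses the order of the points along the graph. Since $D$ and $L$ are unchanged, (i) and~(ii) follow for downward problems.

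For~(iii), associate with a power curve the continuous function
\[
\Gamma(q)=\Phi^{-1}(B(q))-\Phi^{-1}(q).
\]
For an upward problem, $\Gamma$ is strictly increasing by the right-hand bound in Theorem~\ref{T:Bounds}. From $q\le B(q)\le e^{D/2}q$ we get $\Gamma(0+)=0$. From~\eqref{E:Ends} we get $\Phi^{-1}(B(q))/\Phi^{-1}(q)\to e^{L/2}$ as $q\to1$, so $\Gamma(1-)=\infty$. For the reversed problem, \eqref{E:Rev} gives $\Gamma^*(1-B(q))=\Gamma(q)$. Hence the function belonging to a downward problem decreases strictly from $\infty$ to $0$. It therefore crosses the function belonging to any upward problem exactly once, and from above.
\end{proof}

Corollary~\ref{C:Shift} follows from Theorem~\ref{T:Main}(i) and the first statement of Proposition~\ref{P:Coord}, because $D$ is fixed and $u=\tau(\alpha_0+\alpha_1-1)$.

\section{Ornstein-Uhlenbeck processes}\label{S:OU}

Suppose now that the solution of
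\[
dX_t=dW_t-\alpha X_t\,dt,\qquad X_0=0,
\]
is observed on $[0,T]$ with $0<T<\infty$. Let $\alpha_0\ne\alpha_1$ be real numbers with $\alpha_0+\alpha_1\ge0$. This includes the setting of~\cite[Section~4]{Gor}. Put
\[
a=T\min(\alpha_0,\alpha_1),\qquad b=T\max(\alpha_0,\alpha_1),\qquad D=b-a .
\]
Define $L$ by~\eqref{E:L} if $a+b>0$, and let $L=D$ if $a+b=0$.

\begin{theorem}
With these definitions, Theorems~\ref{T:Main} and~\ref{T:Bounds} and Corollary~\ref{C:Shift} hold for Ornstein-Uhlenbeck problems with $\alpha_0+\alpha_1\ge0$. The case of equality in Theorem~\ref{T:Bounds} becomes $\alpha_0+\alpha_1=0$. Theorem~\ref{T:Main} also applies when one problem is of this kind and the other is a bridge problem satisfying~\eqref{E:Range}.
\end{theorem}

\begin{proof}
The process $Y_r=X_{Tr}/\sqrt T$ solves~\eqref{E:OU} with $\theta=T\alpha$. By Section~\ref{SS:Mom}, the problem has the same power curve as a bridge problem with the same direction and the same $a$ and $b$.
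\end{proof}

\section{Remaining proofs}\label{S:Details}

Throughout this section $u>0$. We use the notation of Section~\ref{SS:Eig}, of~\eqref{E:Zeros} and of~\eqref{E:nu}.

\begin{lemma}\label{L:Pos}
We have $\nu_1(x)>0$ for all $x>0$.
\end{lemma}

\begin{proof}
The zeros of $h$ are the numbers $-\xi_n^2$, $n\ge1$, where $\xi_n\in(n\pi,(n+\frac12)\pi)$ solves $\tan\xi=\xi$. From
\[
(n+\tfrac12)\pi=\xi_n+\arctan(1/\xi_n)<\xi_n+1/\xi_n
\]
we get $\xi_n^2>\pi^2n(n+1)+\pi^2/4-2-\pi^{-2}>\pi^2n(n+1)$. Also $w_k>-\pi^2k^2$ for all $k\ge1$. With $r=e^{-\pi^2x}$ it follows that
\[
e^{w_1x}\nu_1(x)>\frac r2+\frac32\sum_{k\ge2}r^{k^2}-\sum_{n\ge1}r^{n(n+1)} .
\]
The inequality of arithmetic and geometric means gives $r^2\le\frac r4+\frac r4+\frac{16}{27}r^4$ and, for $n\ge2$,
\[
r^{n(n+1)}\le\frac{(n+1)r^{n^2}+n\,r^{(n+1)^2}}{2n+1}\le\frac35r^{n^2}+\frac12r^{(n+1)^2}.
\]
In the sum of these bounds, $r$ has the coefficient $\frac12$, and each $r^{k^2}$ with $k\ge2$ has a coefficient of at most $\frac{16}{27}+\frac35<\frac32$.
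\end{proof}

\begin{lemma}\label{L:Space}
For $k\ge2$ we have $c_k<\zeta_k<c_{k+1}$, and $c_k/(k-1)^2$ is non-increasing in $k$.
\end{lemma}

\begin{proof}
The inequality $\zeta_k<c_{k+1}$ holds because $I_{k+1}$ lies to the left of $I_k$. As $h$ decreases on $I_k$, the inequality $c_k<\zeta_k$ is equivalent to $h(w_k)<h_1$. With $K=u+ab$, the equation $m+g=0$ reads
\[
w_j\big(1+uh(w_j)\big)=-K,\qquad j\ge1 .
\]
If $w_1\ge0$, then $K\le0$, so $1+uh(w_k)\le0<1+uh_1$. If $w_1<0$, then $K>0$, so $1+uh(w_k)=K/|w_k|<K/|w_1|=1+uh_1$. This proves the first claim.

For $\beta>0$ define $\Psi(\beta)\in(0,\pi)$ by $\cot\Psi(\beta)=(\beta^2-ab)/(u\beta)$. Then
\begin{equation}\label{E:Psi}
\sin\Psi=\frac{u\beta}{\sqrt{(a^2+\beta^2)(b^2+\beta^2)}},\qquad
\Psi'=-\frac{u(\beta^2+ab)}{(a^2+\beta^2)(b^2+\beta^2)},
\end{equation}
and the Cauchy--Schwarz inequality gives
\begin{equation}\label{E:Psi2}
|\beta\Psi'|\le\sin\Psi\le\min(1,\Psi).
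\end{equation}
Whenever $w_k<0$, write $w_k=-\beta_k^2$ with $(k-1)\pi<\beta_k<k\pi$. The equation $m+g=0$ becomes $\cot\beta_k=\cot\Psi(\beta_k)$, that is,
\[
\beta_k-\Psi(\beta_k)=(k-1)\pi .
\]
It is therefore enough to show that $(w_1+\beta^2)/(\beta-\Psi(\beta))^2$ is non-increasing for $\beta\ge\pi$. On differentiating, this becomes
\begin{equation}\label{E:Star}
(w_1+\beta^2)\Psi'(\beta)\le w_1+\beta\Psi(\beta),\qquad\beta\ge\pi .
\end{equation}
For such $\beta$ we have $\Psi'\le1$ and $\beta\Psi'\le\Psi$ by~\eqref{E:Psi2}. This proves~\eqref{E:Star} if $w_1\ge0$.

Now let $w_1=-\beta_1^2<0$, so that $\Psi(\beta_1)=\beta_1<\pi$. By~\eqref{E:Psi2} the function $\beta\Psi(\beta)$ is non-decreasing, so the right side of~\eqref{E:Star} is non-negative. This settles the case $\Psi'(\beta)\le0$. If $\Psi'(\beta)>0$, then~\eqref{E:Psi} shows that $\Psi'$ is positive and decreasing on $(0,\beta]$. Together with $\Psi'(\beta)\le1$, this gives
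\[
\beta\Psi(\beta)-\beta_1^2=\beta\big(\Psi(\beta)-\Psi(\beta_1)\big)+\beta_1(\beta-\beta_1)\ge(\beta^2-\beta_1^2)\Psi'(\beta),
\]
which is~\eqref{E:Star}.
\end{proof}

\begin{lemma}\label{L:Mon}
The function $\nu_2$ is positive and non-increasing on $(0,\infty)$.
\end{lemma}

\begin{proof}
Positivity follows from $c_k<\zeta_k$. Let $\chi(t)=te^{-t}$, which increases on $[0,1]$ to the value $1/e$ and decreases afterwards. We have
\[
-x\nu_2'(x)=\frac12\sum_{k\ge2}\chi(c_kx)-\sum_{k\ge2}\big(\chi(\zeta_kx)-\chi(c_kx)\big).
\]
By Lemma~\ref{L:Space} the intervals $(c_kx,\zeta_kx)$ are disjoint. So the last sum is at most $\int_{c_2x}^\infty\max(\chi',0)\,dt$. If $c_2x\ge1$, this integral vanishes and we are done. If $c_2x<1$, it equals $1/e-\chi(c_2x)$, and it suffices to prove that
\begin{equation}\label{E:Need}
2\chi(c_2x)+\sum_{k\ge2}\chi(c_kx)\ge\frac2e .
\end{equation}

Let $j\ge2$ be the last index with $c_jx<1$, and define $\delta\in(0,1)$ by $c_jx=\delta^2(j-1)^2$. By Lemma~\ref{L:Space},
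\[
\delta^2(k-1)^2\le c_kx<1\quad(2\le k\le j),\qquad 1\le c_kx\le\delta^2(k-1)^2\quad(k>j).
\]
In both cases $\chi(c_kx)\ge\chi(\delta^2(k-1)^2)$. So the left side of~\eqref{E:Need} is at least
\[
2\chi(\delta^2)+\sum_{n\ge1}\chi(\delta^2n^2).
\]
If $\delta\ge3/5$, this is at least $3\chi(9/25)>0.75$. If $\delta<3/5$, Poisson summation gives
\[
\sum_{n\ge1}\chi(\delta^2n^2)=\frac{\sqrt\pi}{4\delta}\sum_{n\in\mathbb Z}\Big(1-\frac{2\pi^2n^2}{\delta^2}\Big)e^{-\pi^2n^2/\delta^2}
\ge\frac{5\sqrt\pi}{12}\Big(1-4\sum_{n\ge1}\chi(27n^2)\Big),
\]
where we used $\pi^2/\delta^2>27$. The last sum is smaller than $10^{-9}$, so the right side exceeds $0.738$. Since $2/e<0.736$, this proves~\eqref{E:Need}.
\end{proof}

\end{document}
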